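# Graphical models for stability-constrained optimal power flow on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming over a graphical model approximates optimal power flow (OPF) on tree networks, but does not ensure that the computed operating point is stable. We add small-signal stability to the graphical model, with no passivity, small-gain or lossless-line assumption. We consider trees of bounded degree, with polynomial device models of bounded order and degree, and with discrete or continuous controls. Every mode must keep a damping ratio above $\sin\theta$ under all perturbations of the Jacobian of norm less than $\gamma$. Let $0<\eta\le\theta\le\pi/4$, and let $M$ bound the data, $1/\gamma$ and $1/\eta$. On a feasible instance, our algorithm returns controls with an exact equilibrium that exceeds the optimal cost and the engineering limits by at most $\epsilon$, and meets the stability requirement with parameters $\theta-\eta$ and $\gamma/2$. The running time is a polynomial in the input size and $1/\epsilon$, multiplied by $\exp(O(\log^3M/\eta))$. Under the Exponential Time Hypothesis, this exponent is optimal for every fixed rational $\eta\le1/8$, up to a factor independent of $\eta$. If the damping ratio may be inverse-polynomial, finding a stable operating point is strongly NP-hard on a path. With the same relaxation of stability, the method extends to decentralized static $H_2$ design and to networks of bounded degree and treewidth.

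## 1 Introduction

This paper uses inference in graphical models to choose an operating point of a distribution network that is both cheap and stable. Distributed energy resources are connected through inverters whose control loops interact over the network. Whether these interactions are damped depends on the dispatch [8]. The operator therefore faces the following problem:

$$
\begin{aligned}
\text{minimize}\quad&\text{cost of set-points, switching decisions and controller gains}\\
\text{subject to}\quad&\text{the network is at an equilibrium within its engineering limits,}\\
&\text{every oscillation around that equilibrium is well damped.}
\end{aligned}
$$

Without the last line this is OPF, which is NP-hard even on trees [4]. Dvijotham, Chertkov, Van Hentenryck, Vuffray and Misra [1] wrote tree OPF as a factor graph with three real variables per line. They obtained a dynamic program (DP) that is polynomial in the inverse constraint tolerance and allows discrete controls. Bienstock and Muñoz [3] gave similar guarantees for bounded treewidth, and [2] treats other physical networks. In [1], dynamics enter only through fixed limits on line flows.

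Stability is a condition on the spectrum of a matrix that involves every bus, and it has no evident factorization. Existing approaches use local nonsmooth optimization [5], convexification [6], or sufficient decentralized conditions [7]. An exact criterion is known for lossless networks [9]. In decentralized control, a standard restriction is to block-diagonal Lyapunov functions, with a loss of optimality that is hard to quantify [10]. General stabilization problems with bounded gains are NP-hard [11]. We know of no earlier subexponential algorithm with a global guarantee for stability-constrained OPF with lossy lines and general device dynamics.

We give such an algorithm for trees of bounded degree with polynomial devices of bounded order and degree. It has the following properties:

- It competes with every operating point that has the required stability margin, including those at which individual devices or subtrees would be unstable in isolation.
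- Its controls admit an exact solution of the power flow equations, and the stability guarantee holds at that solution.
- It takes time $\exp(O(\log^3 n))$, up to factors polynomial in the input size and $1/\epsilon$, when the data and inverse margin are polynomial in the number of buses $n$ and the stability tolerances are constant. Under the Exponential Time Hypothesis (ETH), the cube cannot be lowered.

The algorithm gives up an angle $\eta$ of damping, a fraction of the robustness margin, and $\epsilon$ in the cost and limits. Its constants are large, and we report no experiments. The lower bounds use zero-impedance lines and specially designed linear controllers, so they leave room for faster algorithms for particular inverter models.

The closest algorithmic work beyond [1,3] is that of Mahalanabis and Štefankovič [12], whose DP passes discretized precision matrices for a static Gaussian model. Our contributions relative to these works are:

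1. A certificate of robust stability that consists of local identities between functions of frequency. It tolerates local errors of a size independent of $n$.
2. A discretization of this certificate with $O(\log^3M/\eta)$ bits per line, together with a reduction that encodes a formula of that many clauses in the response seen through one line.

Several ingredients are classical. Our representation of an inverse matrix is a tree version of the state-space realizations of [13]. Lemma 4 is the chordal decomposition of [14] with a norm bound; see [15] for related decompositions of acyclic dynamical networks. Lemma 2 uses exponentially spaced poles as in [16,17]. Measuring transfer functions by metric entropy goes back to Zames [18].

Section 2 states the model. Section 3 constructs the certificate. Section 4 gives the finite algorithm and its guarantees, and Section 5 gives the lower bounds. Section 6 lists open questions. Longer proofs are in the Appendix.

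## 2 Background

We write $\mathbf j=\sqrt{-1}$, $B^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and operator norms, and
$$\Sigma(\alpha)=\{0\}\cup\{s\in\mathbb C:|\arg s|\le\alpha\}.$$
Constants in $O(\cdot)$ depend only on the number $d$ in Assumption 1. The maximum principle and the three-lines theorem are applied to a matrix function $\Psi$ through the scalar functions $u^*\Psi v$.

### 2.1 AC Dynamics over a Tree Network

The buses are $0,\dots,n$, with the substation $0$ as root. Bus $i$ has parent $\mathcal P(i)$, children $\mathcal C(i)$, and subtree $\mathrm{Desc}(i)$, which includes $i$. In a synchronous frame, let $V_i$ be its voltage, $I_i$ the current towards its parent, $x_i$ the state of its device, and $u_i$ its controls. Then

$$
\begin{aligned}
\mathsf L_i\dot I_i&=V_i-V_{\mathcal P(i)}-z_iI_i,\\
\mathsf C_i\dot V_i&=\textstyle\sum_{k\in\mathcal C(i)}I_k-I_i+\mathrm{inj}_i(V_i,x_i,u_i),\\
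\mathsf E_i\dot x_i&=\mathrm{dev}_i(V_i,x_i,u_i).
\end{aligned}
$$

At the substation, the first equation is replaced by $0=V_0-V^{ref}$. The matrix $\mathsf E_i$ is diagonal. Any coefficient on the left may vanish, which makes its equation algebraic. For example, a constant-power device injects $x_i$ subject to $0=V_i\overline{x_i}-(p_i+\mathbf jq_i)$.

Collect the real coordinates at bus $i$ in $y_i$, and divide each differential equation by the coefficient of its derivative. The system becomes
$$E_i\dot y_i=F_i(y,u)=F_i^0(y_i,u_i)+\sum_{k\text{ adjacent to }i}A_{ik}y_k,\tag{1}$$
where $E_i$ is diagonal with entries in $\{0,1\}$ and the $A_{ik}$ are constant. The algorithm uses only the form (1).

### 2.2 Stability-Constrained OPF on a Tree Network

Let $E=\mathrm{diag}(E_i)$ and $A(y,u)=\partial F/\partial y$. The *modes* at an equilibrium are the numbers $s$ for which $sE-A$ is singular. The damping ratio of a mode is $-\mathrm{Re}(s)/|s|$.

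**Definition 1.** For $0\le\theta\le\pi/4$, the *margin* of $A$ is
$$\rho_\theta(A)=\inf\{\sigma_{\min}(sE-A):s\in\Sigma(\pi/2+\theta)\}.$$

Thus $\rho_\theta(A)\ge\gamma$ means that all modes remain nonzero, with damping ratio above $\sin\theta$, under every complex perturbation of $A$ of norm less than $\gamma$. The quantity $\rho_0$ is the usual complex stability radius. When there are algebraic equations, a positive margin also requires the resolvent to be bounded at infinity. Note that $|\rho_\theta(A)-\rho_\theta(A')|\le\|A-A'\|$.

The problem we study is
$$
\begin{aligned}
\mathrm{OPT}=\min_{y,\ u_i\in U_i}\quad&\sum_{i=0}^nc_i(y_i,u_i)\\
\text{subject to}\quad&F(y,u)=0,\qquad\rho_\theta(A(y,u))\ge\gamma,\\
&g_i(y_i,u_i)\le0,\quad\|y_i\|_\infty\le M\qquad(i=0,\dots,n).
\end{aligned}\tag{2}
$$
The last line contains the *limits*, such as bounds on voltages and flows. The algorithm also receives tolerances $0<\eta\le\theta$, $0<\kappa\le1/2$ and $0<\epsilon<1$. All data are rational, and $|\mathcal I|$ denotes the input length.

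**Assumption 1.** There is a constant $d$ such that every bus has at most $d$ neighbors, and $y_i,u_i,g_i$ have at most $d$ components. The set $U_i$ is a disjoint union of closed boxes, which may be single points. On each box, $F_i^0,g_i,c_i$ are polynomials of degree at most $d$.

**Assumption 2.** The integer $M\ge2$ satisfies:

1. The polynomial coefficients, the entries of the $A_{ik}$, the box coordinates, and the number of boxes at each bus are at most $M$ in absolute value.
2. $1/M\le\gamma\le M$ and $\eta,\kappa\ge1/M$.

### 2.3 Factor Graphs

We use the factor graph of [1], which has a variable $\beta_i$ and a factor $H_i(\beta_i,\beta_{\mathcal C(i)})\in\mathbb R\cup\{\infty\}$ for each bus. The messages
$$m_i(\beta_i)=\min_{\beta_{\mathcal C(i)}}\Big[H_i(\beta_i,\beta_{\mathcal C(i)})+\sum_{k\in\mathcal C(i)}m_k(\beta_k)\Big]\tag{3}$$
are computed from the leaves to the root. A backward pass recovers a minimizer of $\sum_iH_i$. If each variable has at most $R$ values, this takes $O(nR^{d+1})$ factor evaluations.

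## 3 Stability as a Graphical Model

There are two obstacles to a local description of stability. First, stability does not pass to subtrees: the matrix $\left(\begin{smallmatrix}1&2\\-2&-3\end{smallmatrix}\right)$ is stable, but its first diagonal entry is positive. The admittance of a subtree can therefore have poles in the region of interest. Second, errors can be amplified along the network. A chain with $-1$ on the diagonal and $2$ on the subdiagonal is stable, but its inverse is exponentially large.

We address the first obstacle by building the variables from the inverse of the whole network. We address the second by adding variables that bound the amplification.

### 3.1 A local representation of the inverse

A block matrix is *tree-patterned* if its off-diagonal blocks vanish except between adjacent buses. Each line gives two *arcs*, one pointing up towards the root and one pointing down. Write $e\to f$ if $e=(a,b)$ and $f=(b,c)$ with $c\ne a$. An arc is *beyond* $e$ if it is reached from $e$ by one or more such steps.

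Let $\iota_a$ be the inclusion of the coordinates of bus $a$ in the full space. For $e=(a,b)$, let $\iota_e=[\iota_a\ \iota_b]$. Let $\chi_e$ be the coordinate projector onto all buses on $b$'s side of the line.

For an invertible tree-patterned matrix $L$, put $\Omega_e=L\chi_eL^{-1}$ and define
$$
\begin{gathered}
\Delta_a=\iota_a^*L^{-1}\iota_a,\qquad\Pi_e=\iota_b^*L^{-1}\iota_e,\qquad J_e=\iota_e^*\Omega_e\iota_a,\\
S_e=\iota_e^*\Omega_e\iota_e,\qquad T_{fe}=\iota_f^*\Omega_f\iota_e\quad(e\to f).
\end{gathered}\tag{4}
$$
These matrices have at most $2d$ rows and columns. Informally, $J_e$ launches a disturbance along an arc, $T_{fe}$ passes it on, and $\Pi_e$ records its effect at the receiving bus.

**Lemma 1.** The matrices (4) satisfy
$$\iota_a=L\iota_a\Delta_a+\sum_{e\text{ leaving }a}\iota_eS_eJ_e,\tag{5a}$$
$$\iota_eS_e=L\iota_b\Pi_e+\sum_{f:\,e\to f}\iota_fS_fT_{fe}\qquad(e=(a,b)).\tag{5b}$$
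If $f$ is beyond $e$, the product of the matrices $T$ along the path from $e$ to $f$ equals
$$\iota_f^*\Omega_f\iota_e=\iota_f^*[L,\chi_f]L^{-1}\iota_e,\tag{6}$$
where $[L,\chi]=L\chi-\chi L$.

*Proof.* We have $\Omega_e=\chi_e+[L,\chi_e]L^{-1}$. The only nonzero blocks of the commutator are $L_{ab}$ and $-L_{ba}$. Hence $\Omega_ev$ is supported on $\{a,b\}$ whenever $\chi_ev$ is supported on $\{b\}$. This gives
$$\Omega_e\iota_a=\iota_eJ_e,\qquad\Omega_e\iota_e=\iota_eS_e,\qquad\Omega_f\iota_e=\iota_fT_{fe}\quad(e\to f).$$
Since each $\Omega_e$ is idempotent, we also have $\Omega_e\iota_a=\iota_eS_eJ_e$ and $\Omega_f\iota_e=\iota_fS_fT_{fe}$.

Now conjugate the identities
$$I=\iota_a\iota_a^*+\sum_{e\text{ leaving }a}\chi_e,\qquad\chi_e=\iota_b\iota_b^*+\sum_{f:\,e\to f}\chi_f$$
by $L$, and apply them to $\iota_a$ and $\iota_e$ respectively. This proves (5a) and (5b).

If $f$ is beyond $e$, then $\chi_f\iota_e=0$. So the two expressions in (6) agree, and $\Omega_f\iota_e$ is supported on the endpoints of $f$. For $f\to f'$ we have $\chi_{f'}\chi_f=\chi_{f'}$, and therefore
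$$T_{f'f}\,\iota_f^*\Omega_f\iota_e=\iota_{f'}^*\Omega_{f'}\Omega_f\iota_e=\iota_{f'}^*\Omega_{f'}\iota_e.$$
Induction along the path completes the proof. ∎

By (6), a product of any length contains $L^{-1}$ only once, so it cannot grow with the length of the path. We record its size through Hermitian matrices defined by
$$W_e=I+\sum_{f:\,e\to f}T_{fe}^*W_fT_{fe}\qquad(e\text{ downward}),\tag{5c}$$
$$W_f=I+\sum_{e:\,e\to f}T_{fe}W_eT_{fe}^*\qquad(f\text{ upward}).\tag{5d}$$
Successors of a downward arc are downward, and predecessors of an upward arc are upward. Both recursions therefore start at the leaves.

### 3.2 Certificates over a sector

**Definition 2.** A rational matrix function $\Psi$ is *$K$-regular* on $\Sigma(\alpha)$ if, for all nonzero $s,t\in\Sigma(\alpha)$,
$$\|\Psi(s)\|\le K,\qquad\|\Psi(s)-\Psi(t)\|\le K\min\big(|s-t|,\ |s^{-1}-t^{-1}|\big).$$

Such a function has no pole in $\Sigma(\alpha)\cup\{\infty\}$. A product of $K$-regular and $K'$-regular functions is $2KK'$-regular. If $\Psi$ is $K$-regular and $\|\Psi^{-1}\|\le K$, then $\Psi^{-1}$ is $K^3$-regular.

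On $\Sigma(3\pi/4)$ we have $|1+s|\ge\max(1,|s|)/\sqrt2$, so $D(s)=(I+sE)^{-1}$ is $2$-regular. From now on,
$$L(s)=D(s)(sE-A)=E-D(s)(E+A).$$
With $G(s)=(sE-A)^{-1}$ we have $L^{-1}=I+G+GA$ and $G=L^{-1}D$. For $K\ge2$ and $\alpha\le3\pi/4$, it follows that
$$\|A\|\le K,\ \ \sup_{\Sigma(\alpha)}\|G\|\le K\quad\Longrightarrow\quad L,\ L^{-1},\ G\text{ are }K^{O(1)}\text{-regular on }\Sigma(\alpha).\tag{7}$$

**Definition 3.** A *$(K,\delta)$-certificate* for $A$ on $\Sigma(\psi)$ consists of:

- rational functions $\Delta_a,\Pi_e,J_e,S_e,T_{fe}$ without poles in $\Sigma(\psi)\cup\{\infty\}$;
- Hermitian matrix functions $W_e$ on the two boundary rays of $\Sigma(\psi)$.

On these rays, each function must have norm at most $K$, and each equation (5a)–(5d) must hold with an error of norm at most $\delta$.

**Theorem 1 (Local certificates).** Let $A$ be tree-patterned, with degrees and block sizes at most $d$. Let $K\ge2$ and $0<\psi<\alpha\le3\pi/4$.

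1. *Completeness.* Suppose $\|A\|\le K$ and $\|(sE-A)^{-1}\|\le K$ on $\Sigma(\alpha)$. Then $A$ has a $(K^{O(1)},0)$-certificate on $\Sigma(\psi)$. Its rational functions are $K^{O(1)}$-regular on $\Sigma(\alpha)$. The functions $r\mapsto W_e(re^{\pm\mathbf j\psi})$ extend to $K^{O(1)}$-regular functions on $\Sigma(\alpha-\psi)$.
2. *Soundness.* There is $C_0=C_0(d)\ge1$ such that, if $A$ has a $(K,K^{-C_0})$-certificate on $\Sigma(\psi)$, then $\|(sE-A)^{-1}\|\le K^{C_0}$ throughout $\Sigma(\psi)$.

*Proof of 1.* Use (4), (5c) and (5d) with $L=L(s)$. The functions (4) are regular by (7).

For downward $e$, unrolling (5c) gives $W_e=I+R_e^*R_e$, where $R_e$ stacks the matrices (6) over all $f$ beyond $e$. The stack of the matrices $\iota_f^*[L,\chi_f]$ is linear in $L$. Its norm is at most $\sqrt d\,\|L\|$, because each bus is an endpoint of at most $d$ of these arcs. Thus $R_e$ is $K^{O(1)}$-regular on $\Sigma(\alpha)$. The required extension of $W_e$ is
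$$r\mapsto I+R_e(\bar re^{\pm\mathbf j\psi})^*R_e(re^{\pm\mathbf j\psi}).$$

For upward $f$, we get $W_f=I+R_fR_f^*$. Here $R_f$ is $\iota_f^*[L,\chi_f]L^{-1}$ times the block row of all $\iota_e$ such that $f$ is beyond $e$. That row has norm at most $\sqrt d$, and the same argument applies.

*Proof of 2.* Consider a $(K,\delta)$-certificate with $\delta\le1/2$, at a point on the rays. Induction from the leaves gives $W_e\succeq I/2$.

Assemble the blocks $T_{fe}$ into a matrix $T$ indexed by arcs. It is block triangular, with diagonal parts $T_\uparrow$ and $T_\downarrow$ on the upward and downward arcs. Let $W_\downarrow=\mathrm{diag}(W_e)$ over the downward arcs. Each downward arc has at most one downward predecessor, so $T_\downarrow^*W_\downarrow T_\downarrow$ is block diagonal. By (5c),
$$T_\downarrow^*W_\downarrow T_\downarrow\preceq W_\downarrow-\tfrac12I\preceq\Big(1-\frac1{2K}\Big)W_\downarrow.$$
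Consequently $\|T_\downarrow^k\|\le\sqrt{2K}\,(1-\frac1{2K})^{k/2}$ and $\|(I-T_\downarrow)^{-1}\|\le4K\sqrt{2K}$.

Each upward arc has at most one upward successor, so (5d) gives the same bounds for $T_\uparrow^*$. Since $\|T\|\le dK$, we obtain $\|(I-T)^{-1}\|\le K^{O(1)}$.

Next assemble the other blocks. Let $\Delta=\mathrm{diag}(\Delta_a)$. For $e=(a,b)$, let $J$ have block row $J_e\iota_a^*$, and let $\Pi$ and $S$ have block columns $\iota_b\Pi_e$ and $\iota_eS_e$. These four matrices have norm $O(K)$. Put
$$Z_1=L\Delta+SJ-I,\qquad Z_2=S(I-T)-L\Pi.$$
Their block columns are the errors in (5a) and (5b). Each is supported on one bus and its neighbors, so $\|Z_1\|,\|Z_2\|=O(\delta)$. Define
$$\Gamma=\Delta+\Pi(I-T)^{-1}J.$$
Direct expansion gives $L\Gamma-I=Z_1-Z_2(I-T)^{-1}J$. Hence, on the rays,
$$\|(I-T)^{-1}\|,\ \|\Gamma\|\le K^{O(1)},\qquad\|L\Gamma-I\|\le K^{O(1)}\delta.\tag{8}$$

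The network is a finite tree, so $T$ is nilpotent and $(I-T)^{-1}$ is a polynomial in $T$. All three functions in (8) are therefore free of poles in $\Sigma(\psi)\cup\{\infty\}$. By the maximum principle, (8) holds on the whole sector.

For large $C_0$ and $\delta=K^{-C_0}$, the last bound is at most $1/2$. Then $L$ is invertible, $\|L^{-1}\|\le2\|\Gamma\|$, and $(sE-A)^{-1}=L^{-1}D$ has the stated bound. ∎

## 4 Finite Algorithm based on Rational Discretization

The variables of the certificate are functions, so they must be replaced by a finite list. Theorem 1 also loses a power of the margin, which we recover by additional tests at a few frequencies.

### 4.1 Discretization operators

**Lemma 2 (Rational discretization).** Let $\alpha\ge0$, $\tau>0$, $\alpha+\tau\le3\pi/4$ and $N\ge\max(2,1/\tau)$. There is an explicit list of $\exp(O(\log^3N/\tau))$ functions
$$\frac{a_0+a_\infty s}{1+s}+\sum_k\frac{a_kt_k}{t_k-s},\tag{9}$$
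each $N^{O(1)}$-regular on $\Sigma(\alpha)$, with the following property. Every scalar function that is $N$-regular on $\Sigma(\alpha+\tau)$ is within $1/N$ of a member of the list, uniformly on $\Sigma(\alpha)$.

*Proof.* See Appendix A.1. ∎

For the rest of this section, put $\alpha=\pi/2+\theta$ and $\psi=\alpha-\eta/2$.

**Lemma 3 (Frequency sampling).** Let $K\ge\max(2,1/\kappa)$. There is an explicit set $\Lambda\subset\Sigma(\alpha-\eta)$ of $O(\log^2K/(\kappa\eta))$ points, independent of $A$, with the following property. If $\|A\|\le K$ and $\|(sE-A)^{-1}\|\le K$ on $\Sigma(\psi)$, then
$$\rho_{\theta-\eta}(A)\ge(1-\kappa/4)\min_{s\in\Lambda}\sigma_{\min}(sE-A).$$

*Proof.* See Appendix A.2. ∎

**Lemma 4 (Margin at one frequency).** Let $B$ be tree-patterned, and put $q_i(v)=\|(Bv)_i\|^2-\gamma^2\|v_i\|^2$. For Hermitian forms $X_i$ in $(v_i,v_{\mathcal P(i)})$, with $X_0=0$, consider the inequalities
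$$q_i+\sum_{k\in\mathcal C(i)}X_k-X_i\succeq-\delta I\tag{10}$$
between forms in the coordinates of bus $i$ and its neighbors.

If (10) holds for all $i$, then $\sigma_{\min}(B)^2\ge\gamma^2-(d+1)\delta$. Conversely, if $\sigma_{\min}(B)\ge\gamma$, then (10) has a solution with $\delta=0$ and $\|X_i\|\le\|B\|^2$.

*Proof.* See Appendix A.3. ∎

### 4.2 The finite factor graph

We choose the parameters in the following order.

First take $K_1=M^{O(1)}$, at least $M$, that exceeds by $1$ the certificate bounds of Theorem 1(1) at every feasible point of (2). We also require $K_1$ to bound $\|A(y,u)\|$ and the Lipschitz constants of $F_i,g_i,c_i,\partial F_i/\partial y$. These constants refer to the sup norm of the arguments, for $\|y\|_\infty\le M+1$ and controls within one box. Then set
$$K_2=(2K_1)^{C_0},\qquad\delta=\min\Big\{\frac1{K_2},\frac{\kappa\gamma^2}{4(d+1)}\Big\},$$
and take $\Lambda$ from Lemma 3 with $K=K_2$. Finally set
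$$N=M^{C_1},\qquad\nu=\frac{\epsilon}{(n+1)M^{C_2}},$$
where first $C_1$ and then $C_2$ are sufficiently large constants depending on $d$.

The *label* $\xi_i$ of bus $i$ contains:

- A point $(\hat y_i,\hat u_i)$ on a grid of mesh $\nu$, with $\|\hat y_i\|_\infty\le M$ and $\hat u_i\in U_i$.
- The function $\Delta_i$ and, for each arc $f$ leaving $i$, the functions $\Pi_f,J_f,S_f$ and all $T_{fe}$. Their entries come from Lemma 2 on $\Sigma(\psi)$ with $\tau=\eta/2$.
- For each such $f$ and each boundary ray, a function $W_f$. It is the Hermitian part of a matrix with entries from Lemma 2 on $\Sigma(0)=[0,\infty)$, with $\tau=\eta/2$.
- For $i\ne0$ and each $s\in\Lambda$, a Hermitian matrix $X_i(s)$. The real and imaginary parts of its entries are multiples of $1/N$ in $[-N,N]$.

With $\hat A=A(\hat y,\hat u)$, bus $i$ performs three tests:

- **T1.** $\|F_i(\hat y,\hat u)\|\le K_1\nu$ and $g_i(\hat y_i,\hat u_i)\le K_1\nu$.
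- **T2.** The conditions of a $(2K_1,\delta)$-certificate for $\hat A$ hold at $i$. These are the norm bounds on its functions, (5a) at $i$, (5b) and (5c) for arcs entering $i$, and (5d) for the upward arc leaving $i$.
- **T3.** Inequality (10) holds at $i$ with $B=sE-\hat A$, for every $s\in\Lambda$.

Tests T2 and T3 are evaluated with slack. They must reject if the stated conditions fail, and must accept if the conditions hold with $K_1$ and $\delta/2$ in place of $2K_1$ and $\delta$. Along each ray, the functions involved are $M^{O(1)}$-Lipschitz in both $|s|$ and $1/|s|$. It therefore suffices to evaluate them at $M^{O(1)}$ points with $O(\log M)$ bits of precision.

**Algorithm 1.**

1. Set $\beta_0=\xi_0$ and $\beta_i=(\xi_i,\xi_{\mathcal P(i)})$ for $i\ge1$.
2. Set $H_i=c_i(\hat y_i,\hat u_i)$ if the copies of $\xi_i$ in $\beta_i,\beta_{\mathcal C(i)}$ agree and T1–T3 accept. Otherwise set $H_i=\infty$.
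3. Run the DP (3). Report infeasibility if the minimum is infinite. Otherwise return the minimizing $(\hat y,\hat u)$.

### 4.3 Analysis of the algorithm

**Theorem 2 (Approximate optimality with stability).** Under Assumptions 1 and 2, Algorithm 1 either correctly reports that (2) is infeasible, or returns $\hat y$ and controls $\hat u_i\in U_i$ with the following guarantees:

1. *Exact equilibrium.* There is $y^\sharp$ with $F(y^\sharp,\hat u)=0$ and $\|y^\sharp-\hat y\|\le\epsilon$. It violates each limit by at most $\epsilon$.
2. *Stability.* $\rho_{\theta-\eta}(A(y^\sharp,\hat u))\ge(1-\kappa)\gamma$.
3. *Optimality.* $\sum_ic_i(y_i^\sharp,\hat u_i)\le\mathrm{OPT}+\epsilon$.

In either case, its running time is
$$\Big(\frac{|\mathcal I|}{\epsilon}\Big)^{O(1)}\exp\Big(O\Big(\frac{\log^3M}{\kappa\eta}\Big)\Big).$$

*Proof.* See Appendix A.4. ∎

*Remark 1.* Replacing $g_i$ by $g_i+\epsilon$ makes the equilibrium satisfy the original constraints $g_i\le0$ exactly. Its cost is then compared with the optimum of the tightened problem.

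The same variables also describe the response to random disturbances. Drive the linearized system by standard white noise $w$, so that $E\dot v=Av+E\mathsf Bw$, with $\mathsf B$ block diagonal. Let $\mathrm{Cov}_i$ be the stationary covariance of $v_i$.

**Theorem 3 (Cost of fluctuations).** Add $\sum_i\mathrm{tr}(\mathsf Q_i(u_i)\mathrm{Cov}_i)$ to the objective of (2). Assume that the blocks of $\mathsf B$ and the symmetric polynomial matrices $\mathsf Q_i$ obey the size, degree and coefficient bounds of Assumptions 1 and 2. Then the guarantees of Theorem 2 can be achieved with $\log^3M$ replaced by $\log^3((n+1)M/\epsilon)$ in the running time.

*Proof.* See Appendix A.5. ∎

For linear subsystems with local feedback gains $u_i$, this is decentralized static $H_2$ design with bounded gains and a damping constraint.

**Corollary 1 (Loopy networks).** The guarantees of Theorems 2 and 3 can be achieved for systems (1) on connected graphs whose maximum degree and treewidth are at most $d$.

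*Proof.* Such a graph can be partitioned into sets of at most $24d^2$ vertices so that the quotient graph is a tree [20]. Whenever a partition of this kind with sets of size $k$ exists, one with sets of size $O(k^7)$ can be found in polynomial time [21]. Merge each set into one bus. Assumptions 1 and 2 then hold with a larger constant $d$ and with $M^{O(1)}$ in place of $M$. The coordinates are only permuted, so the margins are unchanged. ∎

## 5 Lower Bounds

We now consider path networks with $d=16$, zero costs, and only on/off controls. Every device is linear, and is stable when its terminal voltage is held fixed. The *gap problem* is to distinguish two cases:

- **Yes:** problem (2) is feasible with $\theta=\eta$ and $\gamma=1/M$.
- **No:** for every choice of controls, every equilibrium has a mode with positive real part.

Theorem 2 with $\kappa=\epsilon=1/2$ solves this problem in time $|\mathcal I|^{O(1)}\exp(O(\log^3M/\eta))$.

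**Theorem 4 (Optimality of the exponent).**

1. Assume ETH. There is an absolute constant $c>0$ such that, for every fixed rational $\eta\in(0,1/8]$, the gap problem cannot be solved in time $|\mathcal I|^{O(1)}\exp(c\log^3M/\eta)$.
2. If $\eta$ is part of the input, the gap problem is NP-hard even when $M$, $1/\eta$, and all numerators and denominators in the data are polynomial in $n$.

*Proof.* See Appendix A.6. ∎

Since $\rho_0\ge\rho_\eta$, part 2 shows that an inverse-polynomial stability radius alone does not make the problem tractable. In both constructions, every choice of controls has a flat, zero-current equilibrium. The static OPF problem is trivial, and the difficulty comes entirely from the dynamics.

## 6 Conclusions

On trees of bounded degree with devices of bounded order, robust small-signal stability can be certified by local identities between rational functions. This gives a global approximation algorithm for stability-constrained OPF. For fixed $\kappa$ and each fixed rational $\eta\le1/8$, its exponent has optimal order under ETH. Three questions remain:

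(1) *Standard devices.* Do particular droop or phase-locked-loop models on lossy feeders admit a polynomial-time scheme?

(2) *Adaptive discretization.* Can the bound propagation of [1] be applied to the coefficients in (9) to give a practical algorithm?

(3) *Large disturbances.* Is there a comparable local certificate for transient stability?

## References

1. Dvijotham, K., Chertkov, M., Van Hentenryck, P., Vuffray, M., Misra, S.: Graphical models for optimal power flow. arXiv:1606.06512 (2016)
2. Chertkov, M., Misra, S., Vuffray, M., Dvijotham, K., Van Hentenryck, P.: Graphical models and belief propagation-hierarchy for optimal physics-constrained network flows. arXiv:1702.01890 (2017)
3. Bienstock, D., Muñoz, G.: LP approximations to mixed-integer polynomial optimization problems. arXiv:1501.00288 (2015)
4. Lehmann, K., Grastien, A., Van Hentenryck, P.: AC-feasibility on tree networks is NP-hard. IEEE Trans. Power Syst. 31 (2016)
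5. Li, P., Qi, J., Wang, J., Wei, H., Bai, X., Qiu, F.: An SQP method combined with gradient sampling for small-signal stability constrained OPF. arXiv:1608.03843 (2016)
6. Pareek, P., Nguyen, H.D.: A convexification approach for small-signal stability constrained optimal power flow. arXiv:1911.12001 (2019)
7. Wang, S., Geng, S.: Decentralized stability-constrained optimal power flow for inverter-based power systems. arXiv:2604.17603 (2026)
8. Wang, Z., Chatterjee, S., Geng, S., Pates, R., Mallada, E.: Decentralized stability certificates in IBR-dominated grids: the role of the network state. arXiv:2607.01643 (2026)
9. Bačić, I., et al.: A graph-theoretic view on the small-signal stability of inverter-based power grids. arXiv:2607.08260 (2026)
10. Zheng, Y., Kamgarpour, M., Sootla, A., Papachristodoulou, A.: Distributed design for decentralized control using chordal decomposition and ADMM. arXiv:1709.00695 (2017)
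11. Blondel, V., Tsitsiklis, J.N.: NP-hardness of some linear control design problems. SIAM J. Control Optim. 35 (1997)
12. Mahalanabis, S., Štefankovič, D.: Subset selection for Gaussian Markov random fields. arXiv:1209.5991 (2012)
13. Dewilde, P., van der Veen, A.-J.: Time-Varying Systems and Computations. Kluwer (1998)
14. Agler, J., Helton, J.W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. 107 (1988)
15. Jokić, A., Nakić, I.: On structured Lyapunov functions and dissipativity in interconnected LTI systems. IEEE Trans. Automat. Control 65 (2020)
16. Stenger, F.: Numerical Methods Based on Sinc and Analytic Functions. Springer (1993)
17. Gopal, A., Trefethen, L.N.: Solving Laplace problems with corner singularities via rational functions. SIAM J. Numer. Anal. 57 (2019)
18. Zames, G.: On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time. IEEE Trans. Automat. Control 24 (1979)
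19. Trefethen, L.N., Weideman, J.A.C.: The exponentially convergent trapezoidal rule. SIAM Review 56 (2014)
20. Ding, G., Oporowski, B.: Some results on tree decomposition of graphs. J. Graph Theory 20 (1995)
21. Bodlaender, H.L., Groenland, C., Jacob, H.: On the parameterized complexity of computing tree-partitions. IPEC (2022)
22. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001)
23. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. 8 (1984)
24. Ahlfors, L.V.: An extension of Schwarz's lemma. Trans. Amer. Math. Soc. 43 (1938)

## A Appendix

### A.1 Proof of Lemma 2

We use the following quadrature bound [19, Theorem 5.1]. Suppose a function is analytic in $|\mathrm{Im}\,x|<a$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $B$ on every horizontal line in the strip. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2B/(e^{2\pi a/h}-1)$.

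Let $\Psi$ be $N$-regular on $\Sigma(\alpha+\tau)$, and put
$$\Psi_0(s)=\Psi(s)-\frac{\Psi(0)+\Psi(\infty)s}{1+s}=\frac{(\Psi(s)-\Psi(0))+s(\Psi(s)-\Psi(\infty))}{1+s}.$$
Regularity gives $|\Psi_0(s)|\le5N\min(|s|,1/|s|)$.

Let $\phi=\alpha+\tau/2$. For nonzero $s\in\Sigma(\alpha)$, Cauchy's formula on the boundary of $\Sigma(\phi)$ reads
$$\Psi_0(s)=\frac1{2\pi\mathbf j}\int_{\mathbb R}\big[k_s(e^{x-\mathbf j\phi})-k_s(e^{x+\mathbf j\phi})\big]\,dx,\qquad k_s(t)=\frac{t\,\Psi_0(t)}{t-s}.$$
If $|\mathrm{Im}\,x|\le\tau/4$, then $t=e^{x\pm\mathbf j\phi}$ lies in $\Sigma(\alpha+\tau)$ and makes an angle of at least $\tau/4$ with $s$. Hence
$$|t-s|\ge\max(|t|,|s|)\sin(\tau/4)\ge\frac{\max(|t|,|s|)}{8N}.\tag{11}$$
Both integrands are therefore analytic in this strip and bounded by $40N^2e^{-|\mathrm{Re}\,x|}$.

Apply the trapezoidal rule with $h=\tau/(C\log N)$, and discard the nodes with $|x|>C\log N$. For a large absolute constant $C$, the total error is at most $1/(2N)$. The bound extends to $s=0$ by continuity.

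This approximates $\Psi$ by a function (9) with coefficients of modulus at most $N$. There are $O(\log^2N/\tau)$ poles $t_k$. They do not depend on $\Psi$, and they satisfy $N^{-C}\le|t_k|\le N^C$. By (11) and
$$\frac{t_k}{t_k-s}-\frac{t_k}{t_k-s'}=\frac{t_k(s-s')}{(t_k-s)(t_k-s')},$$
each basis function is $N^{O(1)}$-regular on $\Sigma(\alpha)$.

Rounding the coefficients to a grid of mesh $N^{-O(1)}$ adds an error of at most $1/(2N)$. Each coefficient then takes $N^{O(1)}$ values, which gives the stated size of the list. ∎

### A.2 Proof of Lemma 3

Let $G=(sE-A)^{-1}$ and $\mu=\sup_{\Sigma(\alpha-\eta)}\|G\|=1/\rho_{\theta-\eta}(A)$. Since $G(0)=-A^{-1}$, we have $1/K\le\mu\le K$. By the maximum principle, $\mu$ is also the supremum over the two boundary rays.

Put $w=\log s$ and $\tau=\eta/(4\log K)$, so that $\tau\le\eta/2$. Apply the three-lines theorem to the strips $\alpha-\eta\le|\mathrm{Im}\,w|\le\psi$. It gives
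$$\|G(e^w)\|\le\mu(K/\mu)^{2\tau/\eta}\le e\mu\qquad\text{for }|\mathrm{Im}\,w|\le\alpha-\eta+\tau.$$
By Cauchy's estimate, the derivative of $G(e^w)$ along the boundary rays has norm at most $e\mu/\tau$.

On each ray, choose points from $|s|=K^{-C}$ to $|s|=K^C$, spaced at most $\kappa\tau/12$ apart in $\log|s|$. These $O(\log^2K/(\kappa\eta))$ points form $\Lambda$. Between consecutive points, $G$ varies by at most $\kappa\mu/4$. For large $C$, (7) shows that it varies by at most $\kappa/(4K)\le\kappa\mu/4$ on each remaining tail. Hence $\max_\Lambda\|G\|\ge(1-\kappa/4)\mu$, which is the claim. ∎

### A.3 Proof of Lemma 4

Sum (10) over all buses. The forms $X_i$ cancel, and each $v_i$ appears in at most $d+1$ right-hand sides. This proves the first statement.

For the converse, define for $i\ge1$
$$X_i(v_i,v_{\mathcal P(i)})=\inf\sum_{k\in\mathrm{Desc}(i)}q_k(v),$$
where the infimum is over the coordinates of the strict descendants of $i$. Write $r^2=\|v_i\|^2+\|v_{\mathcal P(i)}\|^2$. Setting those coordinates to zero shows that $X_i\le\|B\|^2r^2$.

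For a lower bound, extend $v$ by zero outside $\mathrm{Desc}(i)\cup\{\mathcal P(i)\}$. The rows of $Bv$ outside $\mathrm{Desc}(i)$ then depend only on $v_i$ and $v_{\mathcal P(i)}$. Their terms $q_k$ sum to at most $\|B\|^2r^2$. The sum of all the $q_k$ is nonnegative, so $X_i\ge-\|B\|^2r^2$.

A finite partial infimum of a Hermitian form is a Hermitian form. Minimizing separately over the subtrees of the children gives $X_i\le q_i+\sum_{k\in\mathcal C(i)}X_k$. At the root, $q_0+\sum_{k\in\mathcal C(0)}X_k$ is a partial infimum of $\sum_iq_i$, and is therefore nonnegative. ∎

### A.4 Proof of Theorem 2

*The optimum survives discretization.* Suppose (2) is feasible. Its feasible set is compact, so it has a minimizer $(y^\circ,u^\circ)$. Theorem 1(1) supplies an exact certificate for its Jacobian. Lemma 4 supplies exact forms $X_i(s)$ for $s\in\Lambda$, of norm $M^{O(1)}$. None of these bounds depends on $C_1$ or $C_2$.

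Round $(y^\circ,u^\circ)$ to the grid, keeping each control in its box. Approximate the certificate by Lemma 2, and round the forms. The norms and errors in T2 and T3 change by at most $M^{O(1)}(1/N+\nu)$, with an exponent independent of $C_1,C_2$. For large $C_1,C_2$ this is below $\delta/2$, so both tests accept. Test T1 accepts by the choice of $K_1$.

The DP therefore returns a solution, and
$$\sum_ic_i(\hat y_i,\hat u_i)\le\mathrm{OPT}+(n+1)K_1\nu.\tag{12}$$

*Every accepted assignment has a margin.* By T2 and Theorem 1(2), $\|(sE-\hat A)^{-1}\|\le K_2$ on $\Sigma(\psi)$. By T3 and Lemma 4, $\sigma_{\min}(sE-\hat A)\ge(1-\kappa/4)\gamma$ on $\Lambda$. Lemma 3 gives
$$\rho_{\theta-\eta}(\hat A)\ge(1-\kappa/4)^2\gamma\ge(1-\kappa/2)\gamma.\tag{13}$$

*An exact equilibrium is nearby.* Taking $s=0$ in (13) gives $\|\hat A^{-1}\|\le2M$. Put
$$R=4M\sqrt{n+1}\,K_1\nu,\qquad\mathcal N(y)=y-\hat A^{-1}F(y,\hat u).$$
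By T1, $\|\mathcal N(\hat y)-\hat y\|\le R/2$.

For large $C_2$ we have $R\le1$ and $2MK_1R\le1/2$. On the ball $\|y-\hat y\|\le R$, the matrix $A(y,\hat u)-\hat A$ is block diagonal with norm at most $K_1R$. Thus $\mathcal N$ is a $1/2$-contraction of this ball into itself. Its fixed point $y^\sharp$ satisfies $F(y^\sharp,\hat u)=0$.

Passing from $\hat y$ to $y^\sharp$ changes the margin and each $g_i$ by at most $K_1R$. It changes the total cost by at most $K_1\sqrt{n+1}\,R=4MK_1^2(n+1)\nu$. For large $C_2$,
$$K_1R\le\kappa\gamma/2,\qquad K_1(\nu+R)\le\epsilon,\qquad(K_1+4MK_1^2)(n+1)\nu\le\epsilon.$$
Together with T1, (12) and (13), these inequalities prove the three guarantees.

*Running time.* A label contains one of $((n+1)M/\epsilon)^{O(1)}$ grid points. It contains $O(1)$ functions from lists of size $\exp(O(\log^3M/\eta))$. It also contains $O(\log^2M/(\kappa\eta))$ matrices of $O(\log M)$ bits each. The bound now follows from Section 2.3. ∎

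### A.5 Proof of Theorem 3

Replace $M$ by $\lceil(n+1)M/\epsilon\rceil$. It then suffices to compute each covariance from local labels with error $M^{-C}$, for a sufficiently large constant $C$.

Let $\mathsf N=E\mathsf B\mathsf B^*E=\mathrm{diag}(\mathsf N_b)$. Since $GE=L^{-1}E/(1+s)$,
$$\mathrm{Cov}_b=\frac1{2\pi}\int_{\mathbb R}\frac{\Theta_b(\mathbf j\omega)}{1+\omega^2}\,d\omega,\qquad\Theta_b=\iota_b^*L^{-1}\mathsf N(L^{-1})^*\iota_b.\tag{14}$$
For each arc $f=(b,c)$, add to the label of $b$ a Hermitian function $Y_f$ on each half of the imaginary axis, discretized like $W_f$. Test, with error $\delta$, the equation
$$Y_f=J_f\mathsf N_bJ_f^*+\sum_{e:\,e\to f}T_{fe}Y_eT_{fe}^*.\tag{15}$$
In the cost of the factor at $b$, replace $\Theta_b$ by
$$\hat\Theta_b=\Delta_b\mathsf N_b\Delta_b^*+\sum_{e\text{ entering }b}\Pi_eY_e\Pi_e^*.$$

Put $P=(I-T)^{-1}$. The block row $(PJ)_e$ is supported on the buses on the tail side of $e$. For different arcs entering $b$, these sets are disjoint and exclude $b$. Hence the exact solution of (15) is
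$$Y_f^\circ=(PJ)_f\,\mathsf N\,(PJ)_f^*.$$
For the same reason, substituting $Y^\circ$ into $\hat\Theta_b$ gives $\iota_b^*\Gamma\mathsf N\Gamma^*\iota_b$.

For the exact certificate of a feasible point, the calculation in Lemma 1 gives
$$(PJ)_f=\iota_f^*[L,\chi_f]L^{-1}(I-\chi_f).$$
This is $M^{O(1)}$-regular on $\Sigma(\alpha)$. As in Theorem 1(1), $Y_f^\circ$ extends regularly from each half-axis to a sector of half-angle $\eta/2$. By Lemma 2, the rounded optimum passes the new test.

Now take any accepted assignment, and let $Z_e$ be its errors in (15). Paths in a tree are unique, so
$$Y_f-Y_f^\circ=\sum_eP_{fe}Z_eP_{fe}^*,\qquad\|Y_f-Y_f^\circ\|\le\delta\|P\|^2.$$
The imaginary axis lies in $\Sigma(\psi)$. By the maximum principle, (8) and the bound on $\Pi_e$ hold there. It follows that $\|\hat\Theta_b-\Theta_b\|\le M^{O(1)}\delta$ uniformly, where $\Theta_b$ is evaluated at $\hat A$. The exponent here depends only on the choice of $K_1$.

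The integral of $\hat\Theta_b$ in (14) can be computed to inverse-polynomial accuracy from $M^{O(1)}$ samples, by substituting $\omega=\tan t$. Also, by (7) and (14), the covariances at two of our Jacobians with $\rho_0\ge\gamma/2$ differ by at most $M^{O(1)}$ times the distance between those Jacobians. This controls both the rounding of the optimum and the passage from $\hat y$ to $y^\sharp$.

Decrease $\delta$ to a sufficiently small inverse power of $M$, and then choose $C_1,C_2$. The proof in Appendix A.4 now applies to the new objective. ∎

### A.6 Proof of Theorem 4

Consider CNF formulas with $m$ clauses of at most three literals, in which each variable occurs at most three times. Their satisfiability is NP-hard. Under ETH, it cannot be decided in time $O(2^{c_0m})$ for some $c_0>0$. This follows from sparsification [22] and the linear-size reduction in [23].

**From clauses to equations.** Give each clause $k$ two binary slack variables, and define
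$$r_k(\sigma)=(\text{number of true literals})+(\text{sum of the two slacks})-3.$$
Then $|r_k|\le3$, and the formula is satisfiable exactly when all the $r_k$ can vanish together. Represent each constant term by its own variable frozen at $1$. This gives $r_k(\sigma)=\sum_{i=1}^na_{ki}\sigma_i$, with $m\le n\le6m$ and $|a_{ki}|\le3$. Each variable occurs in at most three equations.

**From equations to a network.** Assign to clause $k$ the filter
$$\varphi_k(s)=w_k\Big(\frac1{s-p_k}+\frac1{s-\bar p_k}\Big),\qquad w_k>0,\quad|p_k|\ge1,\quad\frac\pi2+2\eta\le\arg p_k<\pi.$$
For a real input $v$, it is realized by $\dot x=p_kx+v$ with output $2w_k\mathrm{Re}(x)$.

Take the path $0,\dots,n$, with algebraic network equations, $V^{ref}=1$, $z_1=1$, and $z_i=0$ for $i>1$. The device at bus $i$ applies $\sigma_i\sum_ka_{ki}\varphi_k$ to the real and imaginary parts of $\overline{V_i-1}$, and injects the result as a current. It has at most $12$ real states, so $d=16$ suffices.

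For every $\sigma$ there is an equilibrium with $V_i=1$ and all other variables zero. The system is affine in $y$, so the Jacobian depends only on $\sigma$. Put
$$\Phi(s)=\sum_kr_k(\sigma)\varphi_k(s).$$
Eliminating the states and currents leaves $(1-\Phi(s))v=0$ for the real part of the voltage deviation, and $(1+\Phi(s))v=0$ for its imaginary part. Hence every $s$ with $\mathrm{Re}(s)>0$ and $\Phi(s)=\pm1$ is an unstable mode.

**Satisfiable formulas.** Choose $\sigma$ with $\Phi\equiv0$, and put $w=\max(1,\max_kw_k)$. Consider $(sE-A)v=b$, with $s\in\Sigma(\pi/2+\eta)$. Call a quantity *bounded* if its norm is at most $(nw/\eta)^{O(1)}\|b\|$.

The line equations show that the voltage components at buses $1,\dots,n$ differ by bounded amounts. Each filter has a normal state matrix, whose resolvent at $s$ has norm at most $1/\sin\eta$. Sum the current balance equations. The terms proportional to the voltage component at bus $1$ cancel, because $\Phi\equiv0$. So the current component on line $1$ is bounded.

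The equations for that line and for the substation then bound the voltage component at bus $1$. All other components follow. Thus
$$\rho_\eta(A)\ge(nw/\eta)^{-O(1)}.$$
We obtain a Yes instance, satisfying Assumption 2, with
$$M=\big(nw\max_k|p_k|/\eta\big)^{O(1)}.\tag{16}$$
It remains to choose the filters so that any nonzero residual produces an unstable mode.

**Proof of part 2.** Set
$$\varrho=\frac1{100m},\qquad w_k=\varrho,\qquad p_k=-\frac\varrho4+\mathbf jk,\qquad\eta=\frac{\varrho}{16m}.$$
The poles satisfy the conditions above, and (16) is polynomial in $m$.

Suppose $r_k\ne0$, and choose the sign with $\pm r_k=r\in\{1,2,3\}$. Then
$$(s-p_k)(1\mp\Phi(s))=(s-p_k-\varrho r)-(s-p_k)R(s),$$
where $R$ collects the other $2m-1$ partial fractions. On the disc $|s-p_k-\varrho r|\le\varrho/2$, we have $|s-p_k|\le3.5\varrho$, and all other poles are at distance at least $1/2$. Thus $|R|\le12m\varrho$ and
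$$|(s-p_k)R(s)|\le42m\varrho^2<\varrho/2.$$
By Rouché's theorem the disc contains a zero. It lies in $\mathrm{Re}(s)\ge\varrho/4$, so this zero is an unstable mode.

**Proof of part 1.** Fix $\eta$, and assume $m\ge\eta^{-4}$. Set
$$\lambda=\lceil(\eta m)^{1/3}\rceil\ge1/\eta,\qquad q=\lceil m/\lambda\rceil\le\lambda^2/\eta+1,\qquad h=\eta/\lambda.$$
Index the clauses by distinct pairs $(k,l)$, with $1\le k\le q$ and $0\le l<\lambda$. Choose a rational point $\omega$ on the unit circle with argument in $[\pi/2+2\eta,\pi/2+3\eta]$. Give clause $(k,l)$ the pole and weight
$$p_k=(1+h)^k\omega,\qquad w_{kl}=2^{C\lambda}4^l,$$
where the absolute integer $C$ is fixed below. Then $|p_k|\le e^{\lambda+1}$.

The residue of $\Phi$ at $p_k$ is $2^{C\lambda}\sum_lr_{kl}4^l$. If some $r_{kl}$ is nonzero, then this integer sum is nonzero, since its lowest nonzero digit is not divisible by $4$. In that case $\Phi$ has a residue of modulus at least $2^{C\lambda}$. We show first that $\Phi$ is then large somewhere in the right half-plane, and second that it must take a value $\pm1$ there.

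*Step 1.* Put $\mu=\pi/(\pi+2\eta)$. The map $\zeta(s)=(-s)^\mu$ sends the complement $\mathcal D$ of $\Sigma(\pi/2-\eta)$ conformally onto the right half-plane. Form the Blaschke product
$$\mathcal B(s)=\prod_p\frac{\zeta(s)-\zeta(p)}{\zeta(s)+\overline{\zeta(p)}}$$
over the $2q$ points $p_k,\bar p_k$. The function $\Phi\mathcal B$ is holomorphic in $\mathcal D$, is continuous on its closure, and vanishes at infinity. Also, $|\mathcal B|=1$ on $\partial\mathcal D$. The maximum principle at the pole $p_k$ gives
$$\sup_{\partial\mathcal D}|\Phi|\ge2^{C\lambda}|\mathcal B'(p_k)|.\tag{17}$$

All the points $\zeta(p)$ make the same angle $b\le4\mu\eta\le1/2$ with the imaginary axis. Take two of them, $\zeta$ and $\zeta'$, with indices $k\ne k'$. The logarithms of their moduli differ by some $t\ge\mu h|k-k'|/2$. Therefore
$$\Big|\frac{\zeta+\overline{\zeta'}}{\zeta-\zeta'}\Big|^2=1+\frac{4\,\mathrm{Re}(\zeta)\,\mathrm{Re}(\zeta')}{|\zeta-\zeta'|^2}\le1+\frac{\sin^2b}{\sinh^2(t/2)}\le1+\frac{(16\lambda)^2}{(k-k')^2}.$$
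For a conjugate pair, this ratio is $1/\cos^2b\le2$. Each positive value of $|k-k'|$ occurs for at most four poles, and
$$\prod_{j\ge1}(1+x^2/j^2)=\frac{\sinh\pi x}{\pi x}\le e^{\pi x}.$$
The factor of $\mathcal B$ that vanishes at $p_k$ has derivative of modulus at least $\mu/(2|p_k|)$ there. Combining these estimates with (17),
$$\sup_{\partial\mathcal D}|\Phi|\ge2^{C\lambda}\cdot\frac{\mu}{2\sqrt2\,e^{\lambda+1}}\,e^{-32\pi\lambda}.\tag{18}$$

*Step 2.* We use Schottky's theorem in the form given by Ahlfors [24]. If $f$ is holomorphic in the unit disc and omits $0$ and $1$, then
$$\log|f(z)|\le\frac{1+|z|}{1-|z|}\big(7+\max(0,\log|f(0)|)\big).$$

Suppose $\Phi$ omits $\pm1$ in the open right half-plane. It is real on $(0,\infty)$ and vanishes at infinity, so $|\Phi|<1$ on that half-line.

Let $s$ be a nonzero point of $\partial\mathcal D$. Map the right half-plane to the unit disc, sending $|s|$ to $0$. The image of $s$ has modulus $\tan(\pi/4-\eta/2)$. Applying the theorem to $f=(1+\Phi)/2$ gives
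$$\log|f(s)|\le7\cot(\eta/2)\le14/\eta\le14\lambda.$$
Hence $|\Phi|\le1+2e^{14\lambda}$ on $\partial\mathcal D$. This contradicts (18) for a large absolute constant $C$. An unsatisfiable formula therefore gives a No instance.

Finally, $n\le6\lambda^4$ and $1/\eta\le\lambda$, so (16) gives $\log M=O(\lambda)$. Consequently
$$\frac{\log^3M}{\eta}=O\Big(\frac{\lambda^3}{\eta}\Big)=O(m),$$
with absolute constants. The instance is constructed in time polynomial in $m$. For a sufficiently small absolute constant $c$, an algorithm with the running time in part 1 would decide satisfiability in time $O(2^{c_0m})$, contradicting ETH. ∎
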